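\documentclass[conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bZ}{\boldsymbol{Z}}

\begin{document}

\title{A Short Proof of the Characterization of Ternary
Graph-cover Pseudocodewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
Graph-cover pseudocodewords account for the failures of
linear-programming decoding. For codes over $\ff_3$, they were
characterized by Skachek: a nonnegative integer matrix records the symbol
counts of a pseudocodeword exactly when it lies in an explicit cone and
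satisfies the parity checks modulo~$3$. The original argument, given as a
sketch, removes one local codeword at a time and has to stay inside the
cone at every step.

This note gives a short, self-contained proof for every ternary
parity-check matrix. At each check, the nonzero symbols are split into
zero-sum pairs and triples with as few repeated coordinates as possible.
An exchange argument shows that no repetition remains. The approximation
of the cone by scaled pseudocodewords follows.
\end{abstract}

\section{Introduction}

An iterative decoder for a low-density parity-check code uses only local
information about the Tanner graph, so it cannot tell that graph from its
covers. Following the work of Wiberg~\cite{Wiberg}, Vontobel and
Koetter~\cite{VK} studied the codewords of finite covers, known as
\emph{graph-cover pseudocodewords}. The same objects govern
linear-programming decoding, of both binary~\cite{Feldman} and
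nonbinary~\cite{FSBG} codes.

Koetter, Li, Vontobel and Walker~\cite{KLVW} described the binary
pseudocodewords as the integer points of a \emph{fundamental cone} that
satisfy the checks modulo~$2$. Skachek~\cite{Skachek} found the ternary
counterpart. His argument removes pairs and triples of symbols one after
another, guided by four kinds of critical inequalities. Its main step is
that a suitable removal exists for every combination of critical
inequalities, and the details of that step are omitted in~\cite{Skachek}.

Kositwattanarerk and Matthews~\cite{KM} later gave conditions on
pseudocodewords over all prime fields, including $\ff_3$ (we rely here on
the abstract of that paper). Rosnes and Helmling~\cite{RH} determined the
facets of the polytope of a single ternary check. Dinu and
Vodi\v{c}ka~\cite[Theorems 2.2 and 2.3]{DV}, working in phylogenetics,
described the facets of the same polytope and proved that it is normal.
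These two results imply the one-check case of Skachek's theorem, and they
go further by prescribing the number of local codewords. The normality
proof also removes one codeword at a time, and verifies the facet
inequalities family by family after the removal.

In this note, we prove both main theorems of~\cite{Skachek} from the
definitions. There is no induction, no classification of facets, and no
analysis of which inequalities are tight. We form all the pairs and triples
at once, allowing repeated coordinates, and then exclude repetitions by an
exchange argument that appeals to the cone just twice.

The pairs and triples are those of~\cite{Skachek} (see
also~\cite[Lemma 2.1]{DV}), and we complete them to a cover as
in~\cite{KLVW},~\cite{Skachek}. Exchanges are a classical tool for realizing
degree sequences of graphs~\cite{Hakimi}. Our contribution is the exchange
proof of Lemma~\ref{lem:sufficient}.

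\section{Definitions and Settings}

Fix an $m\times n$ parity-check matrix $\bH=(H_{j,i})$ over $\ff_q$, with
rows indexed by $\cJ$ and columns indexed by $\cI$. Write
$\cI_j=\{i\in\cI : H_{j,i}\ne0\}$. The \emph{Tanner graph} has vertices
$u_i$ ($i\in\cI$) and $v_j$ ($j\in\cJ$), and an edge $\{u_i,v_j\}$ with
label $H_{j,i}$ whenever $i\in\cI_j$.

\begin{definition}
Let $M\ge1$ be an integer. An \emph{$M$-cover} of the Tanner graph consists
of copies $u_{i,\mu}$ and $v_{j,\mu}$, $1\le\mu\le M$, of its vertices,
together with, for each edge $\{u_i,v_j\}$, a perfect matching between the
copies of $u_i$ and the copies of $v_j$. The edges of this matching carry
the label $H_{j,i}$.
\end{definition}

This is the usual definition by a map that is bijective on neighborhoods,
written out edge by edge. As in~\cite{KLVW},~\cite{Skachek}, a cover need
not be connected.

\begin{definition}
Let $\lambda$ assign an element of $\ff_q$ to each vertex $u_{i,\mu}$. Its
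\emph{count matrix} is
$\bF=(f_i^{(\alpha)})_{\alpha\in\ff_q\setminus\{0\},\,i\in\cI}$, where
\[
f_i^{(\alpha)}=|\{\mu:\lambda(u_{i,\mu})=\alpha\}| .
\]
We call $\lambda$ a \emph{graph-cover pseudocodeword} of a given $M$-cover
if, for every $v_{j,\mu}$, the products $H_{j,i}\lambda(u_{i,\eta})$ over
its neighbors $u_{i,\eta}$ add up to zero. In that case $\bF$ is an
\emph{unscaled pseudocodeword matrix} of $\bH$.
\end{definition}

\section{Binary Codes}

The binary case shows the idea in its simplest form. Nothing in this
section is needed later.

\begin{theorem}[\cite{KLVW}]
Let $q=2$. A nonnegative integer vector $(f_i)_{i\in\cI}$ is an unscaled
pseudocodeword matrix of $\bH$ if and only if, for every $j\in\cJ$, the sum
$\sum_{i\in\cI_j}f_i$ is even and is at least $2f_k$ for all $k\in\cI_j$.
\end{theorem}

For sufficiency, the task at check $j$ is as follows. There are $f_i$
tokens of color $i$ for each $i\in\cI_j$, and they must be split into pairs
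with two different colors. Choose a pairing with as many such pairs as
possible. Suppose that some pair has colors $k,k$. There are at least $f_k$
pairs, so another pair avoids the color $k$. Exchanging one token between
these two pairs improves the pairing, a contradiction.

Over $\ff_3$, the corresponding exchange may fail to give an improvement.
We shall see that it fails in only one way, and that a second failure in a
row puts the counts outside the cone.

\section{Ternary Codes}

From now on $q=3$, and we identify $2$ with $-1$ in $\ff_3$. Given a real
$2\times n$ matrix $\bF=(f_i^{(\alpha)})$ and a check $j\in\cJ$, put
\begin{gather*}
a_i=f_i^{(H_{j,i})},\qquad b_i=f_i^{(-H_{j,i})}\qquad(i\in\cI_j),\\
A=\sum_{i\in\cI_j}a_i,\qquad B=\sum_{i\in\cI_j}b_i .
\end{gather*}
The dependence on $j$ is left out of the notation.

\begin{definition}[\cite{Skachek}]
The \emph{ternary fundamental cone} $\cK_3(\bH)$ consists of the
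nonnegative real matrices $\bF$ such that, for every $j\in\cJ$,
\begin{equation}
3(a_k+b_k)\le\min\{A+2B,\;2A+B\} \label{eq:one}
\end{equation}
for all $k\in\cI_j$, and
\begin{align}
3(a_k+a_\ell)&\le 2A+B, \label{eq:plus}\\
3(b_k+b_\ell)&\le A+2B \label{eq:minus}
\end{align}
for all distinct $k,\ell\in\cI_j$.
\end{definition}

These are rearrangements of inequalities (6)--(9) of~\cite{Skachek}, which
in our notation read
\begin{align*}
2(B-b_k)+(A-a_k)&\ge 2a_k+b_k,\\
2(A-a_k-a_\ell)+B&\ge a_k+a_\ell,
\end{align*}
together with the two obtained by interchanging $a,A$ with $b,B$. The
condition $k\ne\ell$ is implicit there; see~\cite[Example 4.1]{Skachek}.

Let $\bF$ have integer entries and rows $\bF_1,\bF_2$. Since $H_{j,i}^2=1$
for $i\in\cI_j$, the $j$-th entry of $\bH(\bF_1^T+2\bF_2^T)$ equals $A-B$
modulo~$3$. It therefore vanishes modulo~$3$ exactly when
\begin{equation}
A\equiv B \pmod 3. \label{eq:mod}
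\end{equation}

The next two lemmas concern a single check $j$. Consider a finite set of
\emph{tokens}, each with a \emph{color} in $\cI_j$ and a \emph{sign}
$\pm1$, having $a_i$ positive and $b_i$ negative tokens of color $i$. Call
a subset a \emph{word} if its tokens have distinct colors and their signs
add up to $0$ modulo~$3$. The empty set is a word.

\begin{lemma}\label{lem:necessary}
If the set of tokens is a disjoint union of words, then
(\ref{eq:one})--(\ref{eq:mod}) hold.
\end{lemma}

\begin{IEEEproof}
The conditions are preserved when counts are added, so it suffices to treat
one nonempty word. Then (\ref{eq:mod}) holds, and hence $A+2B$ and $2A+B$
are positive multiples of~$3$. As $a_k+b_k\le1$, this gives (\ref{eq:one}).
Next, let $s=a_k+a_\ell\le2$. The number $2A+B$ is a multiple of $3$ and is
at least $2s>3s-3$, so it is at least $3s$. This is (\ref{eq:plus}), and
(\ref{eq:minus}) is symmetric.
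\end{IEEEproof}

\begin{lemma}\label{lem:sufficient}
If (\ref{eq:one})--(\ref{eq:mod}) hold, then the set of tokens can be
partitioned into words of size two or three.
\end{lemma}

\begin{IEEEproof}
Reversing all signs preserves the hypothesis and the conclusion. We may
thus assume that $A=B+3t$ for an integer $t\ge0$. By (\ref{eq:one}) and
(\ref{eq:plus}),
\begin{align}
a_k+b_k&\le B+t, \label{eq:first}\\
a_k+a_\ell&\le B+2t \qquad (k\ne\ell). \label{eq:second}
\end{align}
Ignoring colors, partition the tokens into $B+t$ \emph{blocks}: $B$
\emph{pairs}, each with one token of each sign, and $t$ \emph{triples} of
positive tokens. In every block the signs add up to $0$ modulo~$3$. The
\emph{score} of such a partition is the sum, over the blocks, of the number
of different colors in the block. Call a partition \emph{optimal} if its
score is as large as possible. We show that no block of an optimal
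partition repeats a color.

\smallskip
\emph{Claim. In an optimal partition, let the block $X$ repeat the color
$k$, and let the block $Y$ avoid $k$. Then $X$ is a triple with colors
$k,k,\ell$, where $\ell\ne k$, and $Y$ is a pair whose positive token has
color $\ell$. Exchanging this token with a token of color $k$ in $X$ gives
another optimal partition.}
\smallskip

Indeed, $X$ has at most one negative token, so it has a positive token of
color $k$. Exchange it with any positive token $y$ of $Y$. The block $X$
loses no color, while $Y$ gains the color $k$ and loses at most one color.
So the score does not drop, and the new partition is optimal too. The score
cannot rise either, so $X$ gains no color and $Y$ does lose one. That is,
before the exchange, the color of $y$ occurs in $X$ and occurs only once
in~$Y$. As $y$ was arbitrary, the positive tokens of $Y$ have distinct
colors, all present in $X$ and all different from $k$. But $X$ has at most
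one token whose color is not $k$, and $Y$ has at least one positive token.
The claim follows.

Suppose now that a block $X$ of an optimal partition repeats a color $k$.
By (\ref{eq:first}), some block $Y$ avoids $k$. By the claim, $X$ has
colors $k,k,\ell$, and an exchange with $Y$ gives a second optimal
partition, in which $X$ is replaced by a triple with colors $\ell,\ell,k$.
Every block other than $X$ and $Y$ belongs to both partitions. Applying the
claim to each partition, we see that if such a block avoids one of the
colors $k,\ell$, then it is a pair whose positive token has the other
color.

Consequently, in the first partition every triple contains both colors $k$
and $\ell$, and the positive token of every pair, including $Y$, has color
$k$ or $\ell$. (For a pair containing both colors, this is automatic.) All
three tokens of $X$ have these colors, so
\[
a_k+a_\ell\ \ge\ B+2(t-1)+3\ >\ B+2t,
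\]
contrary to (\ref{eq:second}).
\end{IEEEproof}

\begin{example}
Take $\bH=(1\;1\;1)$, $(a_1,a_2,a_3)=(2,2,1)$ and $(b_1,b_2,b_3)=(1,0,1)$,
so that $B=2$ and $t=1$. Write $i^{\pm}$ for a token of color $i$, and
consider the partitions
\[
\begin{array}{ccc}
\{1^+,1^+,2^+\} & \{2^+,3^-\} & \{3^+,1^-\},\\[2pt]
\{1^+,2^+,2^+\} & \{1^+,3^-\} & \{3^+,1^-\},\\[2pt]
\{1^+,2^+,3^+\} & \{1^+,3^-\} & \{2^+,1^-\}.
\end{array}
\]
The first exchange only moves the repetition from color $1$ to color~$2$.
The second one removes it. The resulting words correspond to the codewords
$(1\,1\,1)$, $(1\,0\,2)$ and $(2\,1\,0)$.
\end{example}

We can now prove Theorems 4.7 and 4.8 of~\cite{Skachek}.

\begin{theorem}\label{thm:main}
Let $\bH$ be any $m\times n$ matrix over $\ff_3$. A nonnegative integer
$2\times n$ matrix $\bF$ is an unscaled pseudocodeword matrix of $\bH$ if
and only if $\bF\in\cK_3(\bH)$ and
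\[
\bH(\bF_1^T+2\bF_2^T)\equiv\boldsymbol{0}\pmod 3 .
\]
\end{theorem}

\begin{IEEEproof}
The stated conditions say that (\ref{eq:one})--(\ref{eq:mod}) hold at every
check. Given a labeling $\lambda$ with count matrix $\bF$, let the tokens
of check $j$ be the vertices $u_{i,\mu}$ with $i\in\cI_j$ and
$\lambda(u_{i,\mu})\ne0$. Give such a vertex the color $i$ and the sign
$H_{j,i}\lambda(u_{i,\mu})$. There are then $a_i$ positive and $b_i$
negative tokens of color~$i$.

If $\lambda$ is a pseudocodeword, then the neighborhoods of
$v_{j,1},\dots,v_{j,M}$ split the tokens of check $j$ into disjoint words,
and Lemma~\ref{lem:necessary} applies.

Conversely, suppose that the conditions hold. Let $M\ge1$ be at least the
sum of the entries of $\bF$, and fix any labeling $\lambda$ of the vertices
$u_{i,\mu}$, $1\le\mu\le M$, with count matrix $\bF$. Consider a check $j$.
By Lemma~\ref{lem:sufficient}, its tokens split into $M$ disjoint words
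$W_1,\dots,W_M$, some of which may be empty. For each $i\in\cI_j$, exactly
$M-a_i-b_i$ of these words avoid the color $i$, and exactly that many
copies of $u_i$ have label $0$. Add these copies to those words, one to
each. Now every $W_\mu$ contains exactly one copy of each $u_i$,
$i\in\cI_j$, and every such copy lies in exactly one $W_\mu$. Joining
$v_{j,\mu}$ to the members of $W_\mu$ therefore gives the required perfect
matchings, and the check at $v_{j,\mu}$ is satisfied. Doing this for every
$j$, with the same $\lambda$, yields an $M$-cover on which $\lambda$ is a
pseudocodeword.
\end{IEEEproof}

\emph{Remark.} The cover degree $M=3M'-2$ used in~\cite{Skachek}, where
$M'=\max_i(f_i^{(1)}+f_i^{(2)})\ge1$, is also attained. Each word from
Lemma~\ref{lem:sufficient} shares a color with at most $3(M'-1)$ others. So
the words can be placed greedily into $3M'-2$ groups, with no color
repeated inside a group. The unions of these groups serve as
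$W_1,\dots,W_M$, and the labeling $\lambda$ exists because $M\ge M'$.

\begin{theorem}
Let $\bH$ be any $m\times n$ matrix over $\ff_3$. For every
$\bZ\in\cK_3(\bH)$ and every $\epsilon>0$, one can find an unscaled
pseudocodeword matrix $\bF$ of $\bH$ and a real $c>0$ with
$\|c\bF-\bZ\|<\epsilon$.
\end{theorem}

\begin{IEEEproof}
The cone is defined by finitely many homogeneous linear inequalities with
integer coefficients, including the nonnegativity constraints. Those that
are tight at $\bZ$, read as equations, define a subspace containing $\bZ$.
This subspace has a rational basis, so its rational points are dense in it.
Choose such a point $\bZ'$ with $\|\bZ'-\bZ\|<\epsilon$, close enough to
$\bZ$ that the other inequalities remain strict. Then $\bZ'\in\cK_3(\bH)$.
If $d\ge1$ is a common denominator of its entries, then $\bF=3d\bZ'$
satisfies both conditions of Theorem~\ref{thm:main}. Take $c=1/(3d)$.
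\end{IEEEproof}

\end{document}
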